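# Algorithms and ETH Lower Bounds for Unweighted Max k-Uncut on Graphs of Bounded Rank-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how simple a graph can be while the Max $k$-Uncut problem remains hard on it. The problem is to split an $n$-vertex graph into exactly $k$ parts, with $k$ given in the input, keeping as many edges as possible inside the parts. Zhang, Wu, Xu and Zhang showed that it is NP-hard to approximate within $1-\frac{1}{2n^\epsilon}$. We consider unweighted graphs of rank-width $r$. Under the Exponential Time Hypothesis (ETH), we prove that exact algorithms need time $n^{\Omega(2^r)}$, and that the ratio $1-n^{-\epsilon}$ needs time $n^{\Omega(\epsilon 2^r)}$ once $\epsilon2^r$ exceeds a constant. The first bound is tight up to a factor $O(r)$ in the exponent: given a decomposition of width $r$, we solve Max $k$-Uncut, and hence Min $k$-Cut, in time $n^{O(r2^r)}$. The algorithm rests on the fact that fewer than $8r$ parts of an optimal partition contain an edge of any given cut of rank $r\ge1$. We also show that the hardness result of Zhang et al. already holds at rank-width $\epsilon\log_2 n$, and that under ETH it cannot be extended to graphs given with a decomposition of width $o(\log n)$.

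## 1 Introduction

In this paper, we ask how far the results of Zhang, Wu, Xu and Zhang [16] on Max $k$-Uncut can be strengthened when the input graph is structured. Their problem comes from the Maximum Happy Edges (MHE) problem [15], in which a partial coloring of a network has to be completed so that many edges have equally colored endpoints. In Max $k$-Uncut no vertex is colored in advance, but all $k$ colors must appear. We work with unit weights.

**Definition 1. The Max $k$-Uncut Problem**

**(Instance).** *A simple undirected graph $G=(V,E)$ and an integer $k$ with $1\le k\le |V|$.*

**(Goal).** *Find a partition of $V$ into $k$ nonempty parts that maximizes the number of happy edges, that is, edges with both endpoints in one part.*

Two results of [16] are our starting point. The first says that a partition with only one non-singleton part achieves half of the optimum. This reduces Max $k$-Uncut to Densest $k$-Subgraph, which is polynomially solvable on graphs of bounded clique-width, or equivalently of bounded rank-width. On such graphs one therefore gets the ratio $\frac12$. The second result says that on general graphs the ratio $1-\frac1{2n^\epsilon}$ is NP-hard for every $\epsilon>0$. We show that the ratio $\frac12$ can be raised to $1$, determine almost exactly what this costs under ETH, and locate the rank-width at which NP-hardness begins.

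Some restriction on weights is necessary. Adding edges of weight zero turns every graph into a complete graph, whose rank-width is one.

**Notations and Terms.** We write $n=|V|$. The number of edges induced by $S\subseteq V$ is $e(S)$, and the *value* of a partition is its number of happy edges. For $A\subseteq V$, let $\rho(A)$ be the rank over $\mathbb F_2$ of the submatrix of the adjacency matrix with rows $A$ and columns $V\setminus A$.

A *decomposition* of $G$ is a rooted binary tree whose leaves are the vertices of $G$. For a node $x$, let $A_x$ be the set of leaves below $x$. The *width* of the decomposition is $\max_x\rho(A_x)$, and the least possible width is the *rank-width* of $G$ [13]. The width of an *ordering* of $V$ is the maximum of $\rho$ over its prefixes. Throughout, $r$ is a positive integer. An ordering of width at most $r$ yields a decomposition of width at most $r$.

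By the sparsification lemma [10], ETH gives a constant $\sigma>0$ such that 3-SAT with $M$ clauses cannot be decided in time $O(2^{\sigma M})$. All algorithms are deterministic.

### 1.1 Related Work

Max $k$-Uncut and Min $k$-Cut have the same optimal solutions. Goldschmidt and Hochbaum [8] proved that these can be found in polynomial time for fixed $k$, and that finding them is NP-hard when $k$ is part of the input. Min $k$-Cut has a 2-approximation [14], which is optimal under the Small Set Expansion Hypothesis [12].

Rank-width $r$ and clique-width $c$ satisfy $r\le c\le 2^{r+1}-1$ [13]. A decomposition of width $r$, if one exists, can be found in time $f(r)n^3$ [9].

Problems that select a single vertex set are often solved in time $n^{O(c)}$ by counting the selected vertices of each label. Matching ETH lower bounds in terms of clique-width were given by Fomin et al. [6] for Max Cut and by Broersma et al. [4] for Densest $k$-Subgraph. In terms of rank-width, those bounds leave the exponent anywhere between linear and exponential.

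With $k$ parts, the same method takes time $n^{O(kc)}$. Bliznets and Sagunov [3] gave such an algorithm for MHE. They also proved that MHE is NP-hard on threshold graphs, which have clique-width at most two. So for MHE the number of colors cannot be removed from the exponent unless P = NP.

For Max $k$-Uncut with unrestricted $k$, we know of no earlier polynomial algorithm on graphs of bounded clique-width. The optimum can be read from the Tutte polynomial, which Giménez et al. [7] compute on these graphs in subexponential time.

Two earlier lower bounds are close to ours. Bergougnoux, Korhonen and Nederlof [2] proved under ETH that Independent Set has no $2^{o(r^2)}n^{O(1)}$ algorithm. Like them, we define adjacency by inner products over $\mathbb F_2$. Bergougnoux, Chekan and Kratsch [1] proved under ETH that Max Cut has no $f(t)n^{2^{o(t)}}$ algorithm for a different parameter $t$, the multi-clique-width.

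### 1.2 Our Results

Our main lower bound is that, under ETH, Max $k$-Uncut needs time $n^{\Omega(2^r)}$ for every sufficiently large fixed $r$, even when an ordering of width $r$ is supplied. More generally, the ratio $1-n^{-\epsilon}$ needs time $n^{\Omega(\epsilon2^r)}$ whenever $\epsilon 2^r$ exceeds an absolute constant (Theorem 4). The same bounds hold for the following problem.

**Definition 2. The Densest $k$-Subgraph Problem**

**(Instance).** *A simple undirected graph $G=(V,E)$ and an integer $k$ with $1\le k\le|V|$.*

**(Goal).** *Find a set $S$ of $k$ vertices that maximizes $e(S)$.*

Together with the algorithm of [4], this shows that under ETH the exponent of Densest $k$-Subgraph is $\Theta(2^r)$. The reduction stores $\Omega(2^r)$ counters in an eigenspace of a Hadamard matrix, where the number of induced edges becomes a constant minus a squared norm.

We then nearly match the lower bound for Max $k$-Uncut. In every optimal partition of every graph, fewer than $8r$ parts contain an edge of a given cut of rank at most $r$ (Theorem 1). The proof takes from [16, Lemma 1] the idea of merging heavy parts and breaking light ones. The new step is to count the edges gained by the merge, which low rank forces to be numerous.

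Given a decomposition of width $r$, this yields an exact algorithm with running time $n^{O(r2^r)}$ for all $k$ (Theorem 2). In particular, unweighted Max $k$-Uncut and Min $k$-Cut are polynomially solvable on every class of bounded clique-width, in contrast with MHE. A factor $O(r)$ remains between our two exponents, and we do not close this gap.

Finally, we obtain two limits on the hardness result of [16].

- It holds on graphs given with an ordering of width $\epsilon\log_2n$ (Theorem 5). Under ETH, it does not hold for width $o(\log n)$ (Corollary 2).
- Under ETH, algorithms with running time $f(r)n^{O(1)}$ cannot reach the ratio $1-n^{-\epsilon}$ for any fixed $\epsilon>0$. They can reach it with $\epsilon=2^{-O(r)}$, and they can reach every constant ratio below one (Theorem 3).

## 2 Algorithms

### 2.1 Few Parts Cross a Cut of Low Rank

We begin with an inequality for bipartite graphs. For rank over the reals it follows from the standard fact that a degree-normalized adjacency matrix has singular values at most one. We need it over $\mathbb F_2$, where the rank may be exponentially smaller.

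**Lemma 1.** *Let $F$ be a bipartite graph whose biadjacency matrix has rank $\operatorname{rk}(F)$ over $\mathbb F_2$. Then*
$$T(F):=\sum_{uv\in E(F)}\frac1{\deg(u)\deg(v)}\le \operatorname{rk}(F).$$

*Proof.* We use induction on the number of edges. The claim is trivial if there are none. Otherwise, let $u$ be a row vertex of least positive degree, with neighborhood $N(u)$. The edges meeting $N(u)$ contribute
$$\sum_{v\in N(u)}\frac1{\deg(v)}\sum_{u'\in N(v)}\frac1{\deg(u')}\le\sum_{v\in N(u)}\frac1{\deg(u)}=1 .$$
Delete $N(u)$ to obtain $F'$. No degree increases, so $T(F)\le 1+T(F')$. All remaining columns are zero in row $u$, whereas the deleted columns are not. Hence $\operatorname{rk}(F')\le\operatorname{rk}(F)-1$, and the induction is complete. □

A part *crosses* a set $A\subseteq V$ if it contains both endpoints of an edge between $A$ and $V\setminus A$.

**Theorem 1.** *Let $\mathcal P$ be an optimal solution of Max $k$-Uncut, and let $A\subseteq V$ satisfy $\rho(A)\le r$. Then fewer than $8r$ parts of $\mathcal P$ cross $A$.*

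*Proof.* Put $t=4r$, and suppose that $P_1,\dots,P_{2t-1}$ are distinct parts crossing $A$. Let $E_j$ be the set of edges between $P_j\cap A$ and $P_j\setminus A$, and let $m_j=|E_j|$. Number the parts so that $m_1\ge\dots\ge m_{2t-1}\ge1$.

Let $U=P_1\cup\dots\cup P_t$, and let $F$ be the bipartite graph formed by all edges of $G$ between $U\cap A$ and $U\setminus A$. Then $\operatorname{rk}(F)\le r$. Let $g$ be the number of edges of $F$ that join different parts.

Merge $P_1,\dots,P_t$ into one part, and split each of $P_{t+1},\dots,P_{2t-1}$ into its two sides. The number of parts is still $k$. At least $g$ happy edges are gained and at most $(t-1)m_t$ are lost. By optimality,
$$g<t\,m_t. \tag{1}$$

From now on degrees are taken in $F$. For $j\le t$, let $g_j$ count the edges of $F$ with exactly one endpoint in $P_j$, so that $\sum_{j\le t} g_j=2g$. Let $\alpha_j$ and $\beta_j$ be the degree sums of $P_j\cap A$ and $P_j\setminus A$. Then $\alpha_j+\beta_j=2m_j+g_j$. Let $T_j$ be the contribution of $E_j$ to $T(F)$. The Cauchy–Schwarz inequality gives
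$$m_j^2\le T_j\sum_{uv\in E_j}\deg(u)\deg(v)\le T_j\,\alpha_j\beta_j\le T_j\Big(m_j+\frac{g_j}2\Big)^2 .$$
Since $m_j\ge m_t$, we get $T_j\ge(1+g_j/(2m_t))^{-2}$. By the convexity of $x\mapsto(1+x)^{-2}$ and by (1),
$$T(F)\ge\sum_{j=1}^tT_j\ge t\Big(1+\frac g{t\,m_t}\Big)^{-2}>\frac t4=r .$$
This contradicts Lemma 1. □

The linear dependence on $r$ is necessary. If $G$ consists of $r$ disjoint edges and $k=r$, then the edges are the parts of the only optimal solution. All of them cross a set $A$ that contains one endpoint of each edge, and $\rho(A)=r$.

### 2.2 An Exact Algorithm

Theorem 1 lets us run the usual counting dynamic program (see [3,6]) while remembering only $8r$ parts at a time.

Fix a decomposition of width at most $r$. Two vertices of $A_x$ belong to the same *class* of $x$ if they have the same neighbors outside $A_x$. A matrix of rank at most $r$ over $\mathbb F_2$ has at most $2^r$ distinct rows, so there are at most $2^r$ classes. If $x$ has children $y$ and $z$, then the definition gives two facts.

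- **(a)** Every class of $y$ or of $z$ lies in one class of $x$.
- **(b)** Between a class of $y$ and a class of $z$, either all edges are present or none is.

A *marked partition* of $A_x$ is a partition together with an ordered list of at most $8r$ of its parts, called marked. Its *counts* are the numbers $|Q\cap C|$, where $Q$ is a marked part and $C$ is a class of $x$.

Marked partitions of $A_y$ and $A_z$ are combined according to a *pattern*. The pattern specifies a partial matching between the positions of the two lists, and matched parts are united. It also specifies the new list, whose members are chosen from the united pairs and the unmatched marked parts. There are $r^{O(r)}$ patterns.

Fix a pattern. By (a), each new count is a fixed sum of old counts. By (b), the new value is the sum of the two old values and of a fixed collection of products of two old counts.

The algorithm has a rounding parameter $\eta\ge0$. If $\eta=0$, every integer forms its own *bucket*. If $\eta>0$, the buckets are $\{0\}$ and the intervals $[(1+\eta)^i,(1+\eta)^{i+1})$ for $i\ge0$. Two marked partitions of $A_x$ are *equivalent* if they have the same number of parts, their lists have the same length, and corresponding counts lie in the same bucket.

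**Algorithm 2.1.** (Algorithm $\mathcal D$ for Max $k$-Uncut)

Input: An instance $(G,k)$, a decomposition of width at most $r$, and $\eta\ge0$.
Output: A $k$-partition of $V$.

1. At each leaf, store the one-part partition twice, once marked and once unmarked.
2. Process the other nodes from the bottom up. At each node, combine every two marked partitions stored at its two children by every pattern. Among equivalent results, store one of largest value.
3. At the root, take a stored partition of largest value among those with at least $k$ parts. Merge parts arbitrarily until $k$ remain, and return the result.

**Lemma 2.** *On a decomposition of height $h$, Algorithm $\mathcal D$ returns a $k$-partition of value at least $(1+\eta)^{-2h}\,\mathrm{OPT}$.*

*Proof.* Take an optimal $k$-partition and split each part into its connected components. The resulting partition $\mathcal P$ has $k'\ge k$ parts and value OPT. It is an optimal $k'$-partition, since a better one could be merged into a better $k$-partition.

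Fix an order of the parts of $\mathcal P$. Let $\mathcal P_x$ be the restriction of $\mathcal P$ to $A_x$, in which we mark the traces of the parts that also meet $V\setminus A_x$. These parts are connected, so they cross $A_x$. By Theorem 1 there are fewer than $8r$ of them.

Let $x$ have children $y$ and $z$. A part meeting both $A_y$ and $A_z$ is marked at both children. A part marked at $x$ is marked at each child that it meets. Thus some pattern produces $\mathcal P_x$ from $\mathcal P_y$ and $\mathcal P_z$.

We claim that a node $x$ of height $i$ stores a marked partition with the following properties:

- its number of parts and its list length are those of $\mathcal P_x$;
- each count is at least $(1+\eta)^{-i}$ times the corresponding count of $\mathcal P_x$;
- its value is at least $(1+\eta)^{-2i}$ times the value of $\mathcal P_x$.

This holds at the leaves. At another node, apply the pattern above to the two marked partitions given by induction. The result has the right number of parts and list length. Counts are sums of old counts, so they fall short by a factor of at most $(1+\eta)^{i-1}$. The value is a sum of old values and products of two old counts, so it falls short by a factor of at most $(1+\eta)^{2(i-1)}$. Passing to the stored equivalent partition does not lower the value, and it divides each count by at most $1+\eta$. This proves the claim.

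At the root, the claim gives a stored partition with $k'\ge k$ parts and the required value. Merging parts loses no happy edge. □

**Theorem 2.** *Given an unweighted graph with a decomposition of width at most $r$, Max $k$-Uncut and Min $k$-Cut can be solved in time $n^{O(r2^r)}$. Given a clique-width expression with $c$ labels, they can be solved in time $n^{O(c^2)}$.*

*Proof.* We may assume $r\le n$. Run Algorithm $\mathcal D$ with $\eta=0$, which is exact by Lemma 2. If every node has at most $d$ classes, then each node stores at most $n(n+1)^{8rd}$ marked partitions. The running time is therefore $n^{O(rd)}$. The first claim follows from $d\le2^r$.

For the second claim, use the decomposition formed by the union operations of the expression. Vertices with equal labels at a node have the same neighbors outside it. So there are at most $c$ classes, and the width is at most $c$. □

### 2.3 An Approximation Scheme

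Rounding the counts of a width-based dynamic program is an idea used by Lampis [11]. To control the error we first make the decomposition shallow. A sharper form of the next lemma is due to Courcelle and Kanté [5]. We include a short proof of the form we need.

**Lemma 3.** *A decomposition of width at most $r$ can be converted in polynomial time into one of width at most $4r$ and height $O(\log n)$.*

*Proof.* The given tree has maximum degree at most three. Call a connected subtree a *piece*, and call the tree edges leaving it its *boundary*. Starting from the whole tree, we recursively split each piece with at least two nodes by deleting one edge.

If the boundary has at most three edges, delete an edge that leaves at most $3/4$ of the nodes on either side. The edge from a centroid to its largest branch has this property. The new pieces have at most four boundary edges.

If the boundary has four edges, the smallest subtree containing them has two nodes of degree three, both in the piece. Delete an edge on the path between these nodes. The new pieces have three boundary edges each.

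The recursion has depth $O(\log n)$. The vertices of $G$ outside a piece fall into at most four sets, one behind each boundary edge. The adjacency matrix between the piece and each of these sets has rank at most $r$. So the set $A$ of vertices in the piece has $\rho(A)\le4r$. The recursion tree is the desired decomposition, once we discard pieces containing no vertex of $G$ and suppress nodes with one child. □

**Theorem 3.** *There is a function $f$ such that, for every $\gamma\in(0,1)$, Max $k$-Uncut on unweighted graphs of rank-width at most $r$ can be approximated within $1-\gamma$ in time $f(r)\,(1/\gamma)^{2^{O(r)}}n^{O(1)}$.*

*Proof.* Compute a decomposition by [9] and apply Lemma 3. Let $h=O(\log n)$ be the resulting height. Run Algorithm $\mathcal D$ with width bound $4r$ and $\eta=\gamma/(2h)$. By Lemma 2, the ratio is at least $e^{-\gamma}\ge1-\gamma$.

A marked partition has at most $32r\cdot16^r$ counts, and each lies in one of $O(\gamma^{-1}\log^2n)$ buckets. Since $(\log n)^a=O_a(n)$ for every $a$, the running time has the stated form. □

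In particular, there is a constant $C$ such that the ratio $1-n^{-\epsilon}$ with $\epsilon=2^{-Cr}$ is attained in time $f(r)n^{O(1)}$.

## 3 Hardness Results

### 3.1 Encoding a Formula in a Graph of Small Rank-Width

We pass from 3-SAT to a zero-sum problem, then to Densest $k$-Subgraph, and then to Max $k$-Uncut. The first step is the standard packing of equations into digits.

**Lemma 4.** *Let $\Phi$ be a 3-CNF formula with $M$ clauses, let $q\ge1$, and put $L=\lceil6M/q\rceil$. In time polynomial in $M$ and $q$ one can compute an integer $m\le5M$ and vectors $a_1,\dots,a_{2m}\in\mathbb Z^q$, with entries of absolute value at most $m4^L$, such that $\Phi$ is satisfiable if and only if $\sum_{i\in I}a_i=0$ for some set $I$ of exactly $m$ indices.*

*Proof.* We may assume that each clause has three literals, possibly repeated, and that there are at most $3M$ variables. Add two slack variables per clause, and let $m\le5M$ be the total number of variables. Introduce an unknown $y_i\in\{0,1\}$ for each of the $2m$ literals.

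For each variable, require its two unknowns to sum to $1$. For each clause, require the unknowns of its three literals and of its two positive slack literals to sum to $3$. This system has at most $6M$ equations. It is solvable exactly when $\Phi$ is satisfiable, and every solution has $m$ ones.

Divide the equations into $q$ groups of at most $L$ each, allowing empty groups. Add up each group with multipliers $1,4,4^2,\dots$. For any 0/1 assignment, the two sides of an original equation differ by at most $3$. A combined equation therefore holds only if all its members do, since the first nonzero difference would have to be divisible by $4$.

We obtain an equivalent system $\sum_iy_ip_i=p$, where $p_i,p\in\mathbb Z^q$ have entries in $[0,4^L)$. Set $a_i=mp_i-p$. For $|I|=m$ we have $\sum_{i\in I}a_i=m(\sum_{i\in I}p_i-p)$, which proves the lemma. □

Let $\ell\ge4$ be even and let $D=2^\ell$. We call the elements of $\mathbb F_2^\ell$ *labels*, and write $\langle s,t\rangle$ for the inner product over $\mathbb F_2$. A label $s$ is *odd* if $\langle s,s\rangle=1$, and *even* otherwise.

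Let $H$ be the real $D\times D$ matrix with $H_{st}=(-1)^{\langle s,t\rangle}$. It is symmetric, satisfies $H^2=D\cdot\mathrm{Id}$, and has trace zero. So its eigenvalues are the integers $\pm\sqrt D$, each with multiplicity $D/2$. The entries of $H$ sum to $D$. Define the linear space
$$W=\Big\{b\in\mathbb R^D:\ Hb=\sqrt D\,b,\quad \sum_{s\text{ even}}b(s)=\sum_{s\text{ odd}}b(s)=0\Big\}.$$

**Lemma 5.** *In time polynomial in $D$ one can find $D/4$ linearly independent integer vectors in $W$ with entries of absolute value at most $D$.*

*Proof.* Let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one labels, and let $e_s$ be the unit vector of the label $s$. For labels $s,t\notin\{\mathbf 0,\mathbf 1\}$ of the same parity, put
$$\varphi=(H+\sqrt D\cdot\mathrm{Id})(e_s-e_t).$$
This is an integer vector with $H\varphi=\sqrt D\varphi$. Its entries have absolute value at most $2+\sqrt D\le D$, and $\varphi(\mathbf 0)=\varphi(\mathbf 1)=0$.

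It follows that $(H\varphi)(\mathbf 0)=(H\varphi)(\mathbf 1)=0$. These two numbers are the sum and the difference of the even and odd totals of $\varphi$. Hence $\varphi\in W$.

The vectors $e_s-e_t$ under consideration span a space of dimension $D-4$. The kernel of $H+\sqrt D\cdot\mathrm{Id}$ has dimension $D/2$. So the vectors $\varphi$ span a space of dimension at least $D/2-4\ge D/4$, and Gaussian elimination selects $D/4$ independent ones. □

**Lemma 6.** *Given a 3-CNF formula $\Phi$ with $M$ clauses and an even $\ell\ge4$, one can construct a graph $G$ with $n_0$ vertices, an ordering of its vertices, and an integer $\tau$ such that, with $D=2^\ell$:*

1. *$\max\{M,8D\}\le n_0\le(MD)^{O(1)}\,2^{96M/D}$, and the construction takes time $n_0^{O(1)}$;*
2. *the ordering has width at most $\ell+2$;*
3. *$\Phi$ is satisfiable if and only if some set of $n_0/2$ vertices induces at least $\tau$ edges.*

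*Proof.* Apply Lemma 4 with $q=D/4$, and let $\varphi_1,\dots,\varphi_q$ be the vectors of Lemma 5. Put $b_i=\sum_ja_i(j)\varphi_j\in W$. By linear independence,
$$\sum_{i\in I}b_i=0\iff\sum_{i\in I}a_i=0. \tag{2}$$
Set
$$K=mD^24^L,\qquad \Lambda=2mKD,\qquad Z=\Lambda^2 .$$
All entries of the vectors $b_i$ have absolute value at most $K$.

*The graph.* The vertex set consists of $2m$ *blocks* $B_1,\dots,B_{2m}$, each of size $Z$. For every label $s$, exactly $K+b_i(s)$ vertices of $B_i$ are *ports* with label $s$. The entries of $b_i$ sum to zero, so each block has $KD\le Z$ ports, and there are $\Lambda$ ports in all. The edges are as follows.

- Two distinct ports with labels $s$ and $t$ are adjacent if and only if $\langle s,t\rangle=1$, whichever blocks they lie in.
- Two distinct vertices that are not both ports are adjacent if and only if they lie in the same block.

We have $n_0=2mZ=8m^5D^616^L$, with $2M\le m\le 5M$ and $L\le24M/D+1$. This gives (1) of the lemma.

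*The width.* Order the vertices block by block. Let $\pi(u)$ be $1$ if $u$ is a port and $0$ otherwise. Let $\lambda(u)$ be the label of $u$, taken to be $\mathbf 0$ if $u$ is not a port. Over $\mathbb F_2$, the adjacency entry of distinct vertices $u,v$ is
$$[u,v\text{ lie in the same block}]\cdot\big(1+\pi(u)\pi(v)\big)+\langle\lambda(u),\lambda(v)\rangle .$$
A prefix splits at most one block. Between the prefix and its complement, the first term therefore has rank at most $2$. The second has rank at most $\ell$. This gives (2) of the lemma.

*Densest sets are unions of blocks.* Let $|S|=n_0/2=mZ$, and put $z_i=|S\cap B_i|$. The graph differs from a disjoint union of cliques only on pairs of ports, so
$$\Big|e(S)-\sum_i\binom{z_i}2\Big|\le\binom\Lambda2 .$$
Moreover,
$$\sum_i\binom{z_i}2=m\binom Z2-\frac12\sum_iz_i(Z-z_i).$$
If $S$ is not a union of blocks, then $0<z_i<Z$ for at least two indices. The subtracted term is then at least $Z-1>2\binom\Lambda2$. Such a set induces fewer edges than any union of $m$ blocks.

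*The edges in a union of blocks.* Let $S=\bigcup_{i\in I}B_i$ with $|I|=m$, and put $b=\sum_{i\in I}b_i\in W$. The number of ports of $S$ with label $s$ is $x(s)=mK+b(s)$. Thus $S$ has $mKD$ ports, of which $mKD/2$ have odd labels. The entries of $H$ sum to $D$ and those of $Hb=\sqrt D\,b$ sum to zero, so
$$x^{\mathsf T}Hx=m^2K^2D+\sqrt D\,\|b\|^2 .$$
The number of ordered pairs of ports of $S$ whose labels have inner product $1$ is
$$\sum_{s,t}x(s)x(t)\frac{1-H_{st}}2=\frac{m^2K^2D(D-1)-\sqrt D\,\|b\|^2}2 .$$
This counts each edge between ports twice and each port with an odd label once. Adding the edges that are not between two ports gives
$$e(S)=\tau-\frac{\sqrt D}4\,\|b\|^2, \tag{3}$$
where the integer
$$\tau=m\binom Z2-m\binom{KD}2+\frac{m^2K^2D(D-1)-mKD}4$$
does not depend on $I$.

By equation (3), the optimum reaches $\tau$ exactly when some $m$ of the vectors $b_i$ sum to zero. By equation (2) and Lemma 4, this happens exactly when $\Phi$ is satisfiable. □

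The reduction of [16] from Densest $k$-Subgraph to Max $k$-Uncut loses a factor of two, which would erase the gap in equation (3). One extra vertex makes the two optima differ by a known additive term instead.

**Lemma 7.** *Let $G$ be a graph and let $1\le\kappa\le|V(G)|$. Form an $n$-vertex graph $G^+$ by adding a vertex $z$ adjacent to all of $V(G)$, and then any number of isolated vertices. For $k=n-\kappa$, the optimum of Max $k$-Uncut on $G^+$ is*
$$\kappa+\max\{e(S):S\subseteq V(G),\ |S|=\kappa\}.$$

*Proof.* This value is attained by the part $S\cup\{z\}$, for a densest $S$, together with $k-1$ singletons.

Conversely, take any $k$-partition, and let $P$ be the part containing $z$. If another part $Q$ has at least two vertices, choose $v\in Q$ and move $Q\setminus\{v\}$ into $P$. The number of parts is unchanged. Each lost happy edge has the form $vu$ with $u\in Q\cap V(G)$, and it is compensated by the new happy edge $zu$.

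By repeating this step, we make all parts other than $P$ singletons without lowering the value. Then $|P|=\kappa+1$. So $P$ contains at most $\kappa$ vertices of $G$, and the upper bound follows. □

### 3.2 An Explicit Lower Bound on the Exponent

**Theorem 4.** *Assume ETH. There is a constant $\delta>0$ such that the following holds for every fixed $r$ and $\epsilon\in(0,1]$ with $\epsilon2^r\ge1/\delta$. No algorithm with running time $O(n^{\delta\epsilon2^r})$ approximates Max $k$-Uncut within $1-n^{-\epsilon}$ on unweighted graphs given with an ordering of width at most $r$. The same is true of Densest $k$-Subgraph.*

*Proof.* We shall take $\delta\le1/128$, so that $r\ge7$. Let $\ell$ be the even member of $\{r-4,r-3\}$. Then $\ell\ge4$ and $D=2^\ell\ge2^r/16$.

Given a formula $\Phi$ with $M$ clauses, construct $G$ and $\tau$ by Lemma 6. Put $\kappa=n_0/2$ and $N=n_0+1$. Form the graph $G^+$ of Lemma 7 with
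$$n=N^{\lceil2/\epsilon\rceil}$$
vertices, and let $k=n-\kappa$. Append $z$ and then the isolated vertices to the ordering. This raises the width by at most one, so the width is at most $\ell+3\le r$.

By Lemmas 6 and 7, $\Phi$ is satisfiable if and only if $\mathrm{OPT}\ge\tau+\kappa$. Only $N$ vertices are not isolated, so $\mathrm{OPT}<N^2\le n^\epsilon$. A solution of value at least $(1-n^{-\epsilon})\mathrm{OPT}$ has value greater than $\mathrm{OPT}-1$, and is therefore optimal. Hence the supposed algorithm decides $\Phi$.

It remains to bound the time. Since $r$ is fixed, Lemma 6 gives $N\le2^{1600M/2^r}$ for all large $M$. As $\lceil2/\epsilon\rceil\le3/\epsilon$, we have
$$n\le2^{4800M/(\epsilon2^r)}\le2^{4800\delta M}.$$
The instance is built in time $O(n^{C})$ for an absolute constant $C\ge1$. The algorithm runs in time $O(n^{\delta\epsilon2^r})=O(2^{4800\delta M})$. With $\delta=\min\{1/128,\ \sigma/(4800C)\}$, the total time is $O(2^{\sigma M})$, contrary to ETH.

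For Densest $k$-Subgraph, pad $G$ to $n$ vertices with isolated vertices only, and use the size $\kappa$ and the threshold $\tau$. The rest of the argument is unchanged. □

**Corollary 1.** *Assume ETH, and let $f$ be any function. On unweighted graphs of rank-width $r$, none of Max $k$-Uncut, Min $k$-Cut and Densest $k$-Subgraph can be solved in time $f(r)n^{o(2^r)}$. Moreover, for fixed $\epsilon\in(0,1]$, Max $k$-Uncut cannot be approximated within $1-n^{-\epsilon}$ in time $f(r)n^{O(1)}$.*

*Proof.* Fix $r$ large enough and apply Theorem 4, taking $\epsilon=1$ for the exact problems. □

Letting $\ell$ grow with the formula makes the reduction polynomial. Since $1-n^{-\epsilon}<1-\frac1{2n^\epsilon}$, the next theorem extends the hardness factor of [16] to graphs of logarithmic rank-width.

**Theorem 5.** *For every $\epsilon\in(0,1]$, it is NP-hard to approximate Max $k$-Uncut within $1-n^{-\epsilon}$ on unweighted graphs given with an ordering of width at most $\epsilon\log_2n$.*

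*Proof.* Use the construction in the proof of Theorem 4, with $\ell$ the least even integer such that $D=2^\ell\ge24M$. Then $D\le96M$ and $2^{96M/D}\le16$. So $n$ and the construction time are polynomial in $M$. As before, a $(1-n^{-\epsilon})$-approximate solution decides $\Phi$. The width is at most
$$\ell+3=\log_2(8D)\le\log_2N\le\epsilon\log_2n. \qquad\square$$

Under ETH, the logarithmic order in Theorem 5 cannot be lowered.

**Corollary 2.** *Assume ETH, and let $r(n)=o(\log n)$. On unweighted graphs given with a decomposition or an ordering of width at most $r(n)$, even the exact Max $k$-Uncut problem is not NP-hard.*

*Proof.* Theorem 2 solves these instances in time $2^{n^{o(1)}}$. A polynomial-time reduction from 3-SAT would then decide formulas with $M$ clauses in time $2^{M^{o(1)}}$, contrary to ETH. □
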